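# Exact Sparsification of Averaging with Increasing Self-Confidence over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ agents that average opinions or log-beliefs over an arbitrary sequence of directed graphs, and let $\Lambda$ be the total weight they ever give one another. We prove that if $\Lambda$ is finite, then all but $C_n(1+\Lambda)$ messages can be deleted, and the rest reweighted, without changing the product of the weight matrices. The constant $C_n$ is very large, but it depends only on $n$, and the sequence may be infinite. The statement fails if the weights must stay symmetric. For one given vector of scalar opinions, a number of messages depending only on $n$ suffices, whatever $\Lambda$ is. We deduce that embeddability of a rational matrix in a time-inhomogeneous Markov chain on a prescribed directed graph is decidable.

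## I. INTRODUCTION

In non-Bayesian social learning, agents repeatedly average the opinions [1], beliefs [2] or log-beliefs [3] of their neighbors. Under linear and log-linear rules, the influence of one agent on another is an entry of a product of stochastic matrices. If the network is uniformly connected and the weights are bounded below, this product tends to a matrix of rank one.

Agents with increasing self-confidence give their neighbors decaying weights. Decay rates that still yield consensus or learning were found in [3]–[6]. Less is known about the product when the weights decay too fast. Uribe and Jadbabaie [5] ask how far it then is from rank one. In their converse result, they argue that the infinite product reduces to a finite one, using a randomization from [4]. For summable weights, this randomization expresses the limit as an *average* of finite products. It does not tell us whether the limit is itself a finite product, how long that product must be, or which limits can occur.

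A special case of these questions is the Bang-Bang problem for Markov chains [7], [8]. It asks whether a transition matrix of a time-inhomogeneous continuous-time chain is a finite product of matrices with one off-diagonal entry. All links are available there, in any order. Johansen [8] proved this for interior points of the set of such transition matrices. Johansen and Ramsey [9] settled three states, and Robert [10] recently showed that seven factors then suffice. Bounded factorizations are also known for points in the plane [11] and, through total positivity, for path graphs [12], [13]. Work on finite-time consensus [14] treats targets of rank one.

This paper gives a bound for every number of agents and every sequence of directed graphs. Simultaneous updates are allowed, so the product need not come from a continuous-time chain. When the weights are summable, the product is reproduced exactly by boundedly many of the original messages, sent at their original times with new weights. No connectivity and no lower bound on the weights are needed. The result is an analogue of Carathéodory's theorem for products of matrices.

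Passing to the boundary of a reachable set and bounding switchings through the second variation are standard in optimal control; see Agrachev and Gamkrelidze [15]. Here the weights may have arbitrarily many scales, and the second variation may be highly degenerate. We handle both difficulties by measuring each message in a seminorm built from the second variation itself.

Section II states the main result, and Section III proves it. Section IV shows that symmetry cannot be preserved. Section V treats weights that need not be summable, and Section VI describes the attainable limits. Section VII lists open problems.

***Notation:*** Stochastic means row-stochastic. We write $[A]_{ij}$ for an entry of $A$, $e_i$ for a coordinate vector, and $T_{k:s}=T_k\cdots T_s$. For a matrix with unit row sums, $\ell(A)=\sum_{i\ne j}[A]_{ij}$. Intervals $(s,t]$ consist of integers.

## II. PROBLEM FORMULATION AND RESULTS

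At time $k\ge1$, agent $i$ gives weight $[T_k]_{ij}$ to agent $j$. The matrix $T_k$ is stochastic, and an off-diagonal weight can be positive only if the graph $\mathcal G_k$ lets $j$ send to $i$. Under the log-linear rule, the vector $\varphi_k$ of log-belief ratios between two hypotheses obeys

$$\varphi_k=T_k\varphi_{k-1}+\mathcal L_k,\tag{1}$$

where $\mathcal L_k$ collects the log-likelihood ratios of the new signals.

**Definition 1.** A *schedule* is a finite or infinite sequence $\{T_k\}$ of $n\times n$ stochastic matrices. Its *attention* is $\Lambda=\sum_k\ell(T_k)$. A *message* is a triple $(k,i,j)$ with $i\neq j$ and $[T_k]_{ij}>0$. A *sub-schedule* is a schedule of the same length whose messages are all messages of $\{T_k\}$.

The product of a schedule is $T_{K:1}$, or $\lim_k T_{k:1}$ if the schedule is infinite. This limit exists when $\Lambda<\infty$, because $\|T_k-I\|_\infty\le2\ell(T_k)$.

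**Theorem 1.** *For each $n$ there is a computable constant $C_n$ with the following property. Every schedule with attention $\Lambda<\infty$ has a sub-schedule with the same product, attention at most $2\Lambda$, and at most $C_n(1+\Lambda)$ messages.*

In the model of [5], each agent gives its neighbors total weight at most $\lambda_k$, so $\Lambda\le n\sum_k\lambda_k$. For $\lambda_k=1/k$, the product of the first $K$ matrices therefore needs only $O(\log K)$ messages, for fixed $n$. By transposition, Theorem 1 also covers the column-stochastic weights used for conflicting hypotheses.

For example, let two agents give each other weight $\frac1{2(k+1)^2}$ forever. The product has diagonal entries $3/4$. The same product results if agent 1 listens once with weight $1/4$, and then agent 2 listens once with weight $1/3$.

**Corollary 2.** *Suppose that $\Lambda<\infty$ and that signals arrive only at $r$ prescribed times. Then a single sub-schedule with at most $C_n(r+1+\Lambda)$ messages yields the same final beliefs under (1), for all priors of full support and all signal realizations.*

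*Proof:* Apply Theorem 1 to the $r+1$ intervals determined by the arrival times. ∎

## III. SPARSIFICATION WITH SUMMABLE WEIGHTS

We first consider finite schedules. Throughout this section we reverse their numbering and write the product as $T_1\cdots T_K$. The first lemma shows that small attention can be estimated from the product.

**Lemma 3.** *A schedule with attention $\Lambda\le1/2$ and product $P$ satisfies $\ell(P)\le\Lambda\le2\ell(P)$.*

*Proof:* We have $[P]_{ii}\ge\prod_k[T_k]_{ii}\ge1-\sum_k(1-[T_k]_{ii})$, which gives the first inequality. For $i\neq j$, the paths that move exactly once give $[P]_{ij}\ge(1-\Lambda)\sum_k[T_k]_{ij}$, which gives the second. ∎

We also use Doob's transform. Let $A_1,\dots,A_K$ be nonnegative with positive diagonals, and put $D_k=\operatorname{diag}(A_{k+1}\cdots A_K\mathbf 1)$. The matrices

$$D_{k-1}^{-1}A_kD_k\tag{2}$$

are stochastic and have the same supports as the $A_k$. Their product is $\nu(A_1\cdots A_K)$, where $\nu$ divides each row by its sum.

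Call an interval $(s,t]$ *positive* if all entries of $T_{s+1}\cdots T_t$ are positive. Our main task is to show that a schedule of the following kind has few disjoint positive intervals.

**Assumption 1.** We have $n\ge2$, and the schedule has attention at most $1/8$ and product $P$. There is a function $F$, twice continuously differentiable near $P$ in $\mathbb R^{n\times n}$, with $\nabla F(P)\ne0$. The schedule is a local minimum of $F(A_1\cdots A_K)$ over real matrices $A_k$ that vanish wherever $T_k$ does.

Assumption 1 is in force through Lemma 7. Each $T_k$ is strictly diagonally dominant. Hence $P_k=T_1\cdots T_k$ is invertible, and an interval containing a positive interval is positive. With $P_0=I$, define

$$u_i(k)=P_ke_i,\qquad v_i(k)^T=e_i^TP_k^{-1}.$$

Let $\mathcal D_k$ be the space of matrices that vanish wherever $T_k$ does, and let $\mathcal D(s,t)=\bigoplus_{s<k\le t}\mathcal D_k$. For $\xi=(\xi_k)\in\mathcal D(0,K)$, put $\hat\xi_k=P_{k-1}\xi_kP_k^{-1}$ and $\hat\xi=\sum_k\hat\xi_k$. Then

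$$\prod_k(T_k+\xi_k)=\Big(\prod_k(I+\hat\xi_k)\Big)P.$$

Expand $F((I+Z)P)=F(P)+\operatorname{tr}(HZ)+\frac12\Sigma(Z,Z)+o(|Z|^2)$, where $H\ne0$ and $\Sigma$ is a symmetric bilinear form. The first-order condition for a minimum is

$$\operatorname{tr}(H\hat\xi)=0\quad\text{for all }\xi.\tag{3}$$

The second-order condition says that the symmetric bilinear form given by

$$\langle\xi,\eta\rangle=\Sigma(\hat\xi,\hat\eta)+\mathbf 1_{\{k<l\}}\operatorname{tr}(H\hat\xi\hat\eta),\qquad \xi\in\mathcal D_k,\ \eta\in\mathcal D_l,\ k\le l,\tag{4}$$

is positive semidefinite on $\mathcal D(0,K)$. Let $\|\cdot\|$ be its seminorm, and let $\|\xi\|_{s,t}$ be the distance from $\xi$ to $\mathcal D(0,s)+\mathcal D(t,K)$. By (4),

$$\xi\in\mathcal D(s,t),\ \hat\xi=0\quad\Longrightarrow\quad\xi\perp\mathcal D(0,s)+\mathcal D(t,K).\tag{5}$$

Fix the constants

$$d=n^2+1,\quad\gamma=\frac1{2d},\quad\kappa=\frac{\gamma^2}2,\quad m=n^4+1,\quad\epsilon=\frac{\kappa^2}{20m^2},\quad L=6nm+4.$$

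**Definition 2.** Times $a<b<c<e$ are *separated* if $\|\xi+\eta\|_{a,e}\ge\gamma\|\xi\|_{a,e}$ for all $\xi\in\mathcal D(0,b)$ and $\eta\in\mathcal D(c,K)$.

For separated times, the triangle inequality also gives $\|\xi+\eta\|_{a,e}\ge\frac\gamma2\|\eta\|_{a,e}$. Minimizing over $\eta$ and over $\xi$, respectively, yields

$$\|\xi\|_{a,c}\ge\gamma\|\xi\|_{a,e},\qquad\|\eta\|_{b,e}\ge\tfrac\gamma2\|\eta\|_{a,e}.\tag{6}$$

The next lemma is what makes the argument independent of the sizes of the weights.

**Lemma 4.** *Any $2d+2$ distinct times contain a separated quadruple.*

*Proof:* Label the times $s_0<\dots<s_d<t_0<\dots<t_d$, and suppose that no $(s_{i-1},s_i,t_{i-1},t_i)$ is separated. Then for $1\le i\le d$ there are $\xi^i\in\mathcal D(0,s_i)$ and $\eta^i\in\mathcal D(t_{i-1},K)$ with

$$\|\xi^i\|_{s_{i-1},t_i}=1,\qquad\|\xi^i+\eta^i\|<\gamma.$$

To get the second inequality in $\|\cdot\|$, we have absorbed elements of $\mathcal D(0,s_{i-1})$ and $\mathcal D(t_i,K)$ into $\xi^i$ and $\eta^i$.

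Since $d>n^2$, there are coefficients with $\max_i|c_i|=c_h=1$ such that $\xi=\sum_ic_i\xi^i$ has $\hat\xi=0$. By (5), $\xi$ is orthogonal to $\eta=\sum_ic_i\eta^i$. Thus $\|\xi\|\le\|\xi+\eta\|<d\gamma$, and

$$\xi-\sum_{i>h}c_i(\xi^i+\eta^i)=\xi^h+\sum_{i<h}c_i\xi^i-\sum_{i>h}c_i\eta^i$$

has seminorm less than $2d\gamma=1$. The last two sums lie in $\mathcal D(0,s_{h-1})$ and $\mathcal D(t_h,K)$. This contradicts $\|\xi^h\|_{s_{h-1},t_h}=1$. ∎

To an interval $(s,t]$ attach the two spaces of matrices

$$\mathcal V=\{\hat\xi:\xi\in\mathcal D(s,t)\},\qquad\mathcal U=\operatorname{span}\{u_j(k)u_j(k)^T:1\le j\le n,\ s<k\le t\}.$$

**Lemma 5.** *There is a computable $M_n$ with the following property. If there are $M_n$ disjoint positive intervals, then there are times $t_0<\dots<t_L$ such that:*

*(a) each window $J_p=(t_{p-1},t_p]$ is positive;*

*(b) the attention in $(t_0,t_L]$ is at most $\epsilon$;*

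*(c) every quadruple of these times is separated;*

*(d) all windows have the same spaces $\mathcal V$ and $\mathcal U$.*

*Proof:* Enlarge the intervals so that they are consecutive. Take $M_n=R\lceil1/\epsilon\rceil$. Then some $R$ consecutive intervals have total attention at most $\epsilon$.

Color pairs of their endpoints by $(\dim\mathcal V,\dim\mathcal U)$, and color quadruples by whether they are separated. For a sufficiently large computable $R$, Ramsey's theorem gives $L+1$ endpoints on which both colorings are constant. Lemma 4 gives (c). The spaces of each window lie in those of $(t_0,t_L]$ and have the same dimensions, which gives (d). ∎

We now use the fact that changing one row of $T_k$ is a perturbation of rank one.

**Lemma 6.** *For windows as in Lemma 5, $\operatorname{tr}(HXX')=\operatorname{tr}(HX'X)$ for all $X,X'\in\mathcal V$.*

*Proof:* Write $\|\cdot\|_*=\|\cdot\|_{t_0,t_L}$, and let $\langle\cdot,\cdot\rangle_*$ be the associated form. By (5), the orthogonal projection of $\xi\in\mathcal D(t_0,t_L)$ onto $\mathcal D(0,t_0)+\mathcal D(t_L,K)$ is, modulo null vectors, a linear function of $\hat\xi$. Hence (4) holds for $\langle\cdot,\cdot\rangle_*$ when $t_0<k\le l\le t_L$, with another symmetric form $\Sigma_*$ in place of $\Sigma$.

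Call $J_p$ *inner* if $3\le p\le L-2$. Let $\xi$ be supported in an inner window $J_p$. Applying (6) to $(t_{p-2},t_p,t_{p+1},t_L)$ and to $(t_0,t_{p-2},t_{p-1},t_L)$ gives

$$\|\xi\|_{t_{p-2},t_{p+1}}\ge\gamma\|\xi\|_{t_{p-2},t_L}\ge\kappa\|\xi\|_*.$$

Therefore, if $\xi^1,\xi^2,\dots$ are supported in distinct, pairwise nonadjacent inner windows,

$$\Big\|\sum_p\xi^p\Big\|_*\ge\kappa\max_p\|\xi^p\|_*.\tag{7}$$

Inside $\mathcal D_k$, define $y_i(k)=e_ie_i^TT_k$, and define $x_{ij}(k)=e_ie_j^T$ whenever $[T_k]_{ij}>0$. Then

$$\hat y_i(k)=u_i(k-1)v_i(k-1)^T,\qquad\hat x_{ij}(k)=u_i(k-1)v_j(k)^T.$$

Call a message $(k,i,j)$ *heavy* if $\|x_{ij}(k)\|_*>\|y_i(k)\|_*$.

*Few windows contain heavy messages.* Fix $i$. Suppose that $m$ pairwise nonadjacent inner windows contain heavy messages $(k_p,i,j_p)$, $1\le p\le m$. Let $x_p$ and $y_p$ be $x_{ij_p}(k_p)$ and $y_i(k_p)$, both divided by $\|x_{ij_p}(k_p)\|_*$. Put $u_p=u_i(k_p-1)$, $v_p=v_i(k_p-1)$, $z_p=v_{j_p}(k_p)$, and

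$$w_{pq}=(v_p^Tu_q)\,x_p-(z_p^Tu_q)\,y_p\in\mathcal D_{k_p}.$$

The matrix $\hat w_{pq}$ annihilates $u_q$, and its range lies in the span of $u_p$. Thus $\hat w_{pq}\hat w_{qp}=0$ for all $p,q$, and

$$[W]_{pq}:=\langle w_{pq},w_{qp}\rangle_*=\Sigma_*(\hat w_{pq},\hat w_{qp}).$$

Since $\hat w_{pq}$ is linear in $u_q$, we can write $\hat w_{pq}=\sum_a[u_q]_aB_{pa}$ with matrices $B_{pa}$ independent of $q$. Then

$$[W]_{pq}=\sum_{a,b=1}^n\Sigma_*\big([u_p]_bB_{pa},\,[u_q]_aB_{qb}\big).$$

Each summand defines an $m\times m$ matrix of rank at most $n^2$. Hence $\operatorname{rank}W\le n^4<m$.

On the other hand, property (b) gives $\|P_s^{-1}P_t-I\|_\infty\le2\epsilon$ for $t_0\le s\le t\le t_L$. The inverse of this matrix is within $4\epsilon$ of $I$. Since $j_p\ne i$, we get $|v_p^Tu_q-1|\le4\epsilon$ and $|z_p^Tu_q|\le4\epsilon$. It follows that

$$\|w_{pq}-x_p\|_*\le8\epsilon,\qquad\big|[W]_{pq}-\langle x_p,x_q\rangle_*\big|\le17\epsilon.$$

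If $\max_p|c_p|=1$, then (7) gives $c^TWc\ge\kappa^2-17\epsilon m^2>0$. So $W$ is nonsingular, a contradiction.

Counting by agent and by the parity of the window, at most $2n(m-1)$ inner windows contain a heavy message. There are $6nm$ inner windows, so some three consecutive ones contain none.

*The seminorm vanishes on these three windows.* The vectors $T_ke_ie_i^T\in\mathcal D_k$ and $y_i(k+1)\in\mathcal D_{k+1}$ have the same image under $\xi\mapsto\hat\xi$, namely the idempotent $E=u_i(k)v_i(k)^T$. By (3) and (4), their difference has squared seminorm $-2\operatorname{tr}(HE^2)=0$. Thus, modulo a null vector,

$$y_i(k+1)-y_i(k)=\sum_{a\ne i}[T_k]_{ai}x_{ai}(k)-\sum_{j\ne i}[T_k]_{ij}x_{ij}(k).\tag{8}$$

Let $Y$ be the maximum of $\|y_i(k)\|_*$ over all agents and all times in the three windows, and let agent $i$ attain it. No message there is heavy, so the right side of (8) has seminorm $\|\cdot\|_*$ at most $\ell(T_k)Y$. Hence the vectors $y_i(k)$ in these windows are within $\epsilon Y$ of one another. For $k$ in the first window and $l$ in the third, (7) gives

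$$\epsilon Y\ge\|y_i(k)-y_i(l)\|_*\ge\kappa(1-\epsilon)Y.$$

Therefore $Y=0$.

The vectors $y_a(k)$ and the off-diagonal vectors $x_{ab}(k)$ span $\mathcal D_k$. So $\|\cdot\|_*$ vanishes on the three windows. Pair the first window with the second in (4). By property (d), $\operatorname{tr}(HXX')=-\Sigma_*(X,X')$ for all $X,X'\in\mathcal V$, and the right side is symmetric. ∎

**Lemma 7.** *Under Assumption 1, there are fewer than $M_n$ disjoint positive intervals.*

*Proof:* Otherwise, take windows as in Lemma 5. We will show that $H=0$.

Fix $k\in J_3$ and $a,b$ with $[T_k]_{ab}>0$. Let $u=u_j(t)$ and $v=v_j(t)$, where $t\in J_1$. Lemma 6, applied to $u_a(k-1)v_b(k)^T$ and $uv^T$, gives

$$(v_b(k)^Tu)\,(v^THu_a(k-1))=(v^Tu_a(k-1))\,(v_b(k)^THu).$$

Here $v^Tu_a(k-1)>0$, because $(t,k-1]$ contains $J_2$. The identity also holds with $b$ replaced by $a$. Combining the two identities yields

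$$(v_a(k)^Tu)\,(v_b(k)^THu)=(v_b(k)^Tu)\,(v_a(k)^THu).\tag{9}$$

Equation (9) is linear in $uu^T$. By property (d), it also holds for $u=u_j(t_4)$, for every $j$.

Fix such a $u$. Since $J_4$ is positive, $v_i(k)^Tu>0$ for $k\le t_3$, and we may define

$$f_i(k)=\frac{v_i(k)^THu}{v_i(k)^Tu}.$$

For $k\in J_3$, (9) says that $f_b(k)=f_a(k)$ whenever $[T_k]_{ab}>0$. Since $v_a(k-1)=\sum_b[T_k]_{ab}v_b(k)$, this common value is also $f_a(k-1)$. Positivity of $J_3$ now gives $f_a(t_2)=f_b(t_3)$ for all $a,b$.

The vectors $v_b(t_3)$ form a basis, so $Hu=cu$ for a scalar $c$. By (3), $c=v_j(t_4)^THu_j(t_4)=0$. As $j$ was arbitrary, $HP_{t_4}=0$, which contradicts $H\neq0$. ∎

We can now prove the main result.

*Proof of Theorem 1:* We use induction on $n$, with nondecreasing constants. The case $n=1$ is trivial.

*Step 1: reducible schedules.* Call a schedule *reducible* if one fixed nontrivial partition of the agents gives

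$$T_k=\begin{pmatrix}A_k&0\\B_k&G_k\end{pmatrix}\quad\text{for all }k.$$

Suppose also that $\Lambda\le1/8$. The lower left block of the product is $\sum_kG_1\cdots G_{k-1}B_kA_{k+1}\cdots A_K$, which is linear in the entries of the $B_k$. By Carathéodory's theorem for cones, we can retain and positively reweight at most $n^2$ of these entries, preserving both this block and the sum of the entries.

The modified matrices have the original, stochastic product. Apply (2) to them. The diagonal entries of each $D_k$ lie in $[1-\Lambda,e^\Lambda]$, so the resulting sub-schedule has attention at most $2\Lambda$.

At most $n^2$ of its steps contain a message between the two blocks. The remaining steps form at most $n^2+1$ runs of block-diagonal matrices. Apply the induction hypothesis to both blocks of each run. We obtain the same product with attention at most $4\Lambda$ and at most $N_1=n^4+3(n^2+1)C_{n-1}$ messages.

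*Step 2: schedules satisfying Assumption 1.* Repeatedly cut off the shortest positive initial interval, and set aside its last step. By Lemma 7, this leaves at most $M_n$ intervals, none of them positive.

Let $(s,t]$ be one of them, and suppose that its product vanishes at $(i,j)$. Let $U_k$ be the support of row $i$ of $T_{s+1}\cdots T_k$. These sets increase, contain $i$, and omit $j$. If $U_k=U_{k-1}$, then no agent in $U_k$ listens to an agent outside $U_k$ at step $k$. Set aside also the steps at which $U_k$ grows.

In total, at most $nM_n$ steps are set aside, and at most $nM_n$ reducible intervals remain. Step 1 gives a sub-schedule with the same product, attention at most $1/2$, and at most $N_2=nM_n(N_1+n^2)$ messages.

*Step 3: boundary points.* For a finite schedule, let $\mathcal R$ be the set of products of its sub-schedules with attention at most $1/2$. It is a compact subset of the affine space $\mathcal A$ of matrices with unit row sums. Let $Q$ be a boundary point of $\mathcal R$ in $\mathcal A$, with $\ell(Q)<1/16$. We claim that one of these sub-schedules has product $Q$ and at most $N_2$ messages.

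Choose $Q^*\in\mathcal A\setminus\mathcal R$ near $Q$. Let $P$ be a point of $\mathcal R$ nearest to $Q^*$ in the Frobenius norm. Then $P\to Q$ as $Q^*\to Q$, so we may assume $\ell(P)<1/16$. By Lemma 3, a sub-schedule representing $P$ in $\mathcal R$ has attention below $1/8$.

Put $F(A)=|\nu(A)-Q^*|^2$. The transform (2) turns any small perturbation of the nonzero entries into a sub-schedule with attention below $1/2$. So our representation of $P$ is a local minimum of $F$. The derivative of $F$ at $P$ in the direction $P-Q^*$ is $2|P-Q^*|^2>0$.

Thus Assumption 1 holds, and Step 2 represents $P$ with at most $N_2$ messages. The sub-schedules with at most $N_2$ messages and attention at most $1/2$ form a compact set. Letting $Q^*\to Q$ proves the claim.

*Step 4: small attention.* Suppose that $\Lambda\le1/20$ and that the product is $P\ne I$. Let $\mathcal R_s$ be the set $\mathcal R$ for $T_s,\dots,T_K$, with $\mathcal R_{K+1}=\{I\}$. Take the largest $s$ with $P\in\mathcal R_s$. By Lemma 3, $P=SQ_1$, where $S$ uses only messages of step $s$, $\ell(S)\le1/10$, and $Q_1\in\mathcal R_{s+1}$.

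For $0\le\theta\le1$, put $S_\theta=I+\theta(S-I)$ and $Q_\theta=S_\theta^{-1}P\in\mathcal A$. Since $Q_0\notin\mathcal R_{s+1}$, some $Q_\theta$ lies on the boundary of $\mathcal R_{s+1}$. This matrix is stochastic and $P\ge\frac9{10}Q_\theta$ entrywise, so $\ell(Q_\theta)\le1/18$.

By Step 3 and Lemma 3, $Q_\theta$ has a representation with at most $N_2$ messages and attention at most $1/9$. Prepending $S_\theta$ represents $P$ with at most $N_2+n^2$ messages and attention below $1/2$. By Lemma 3 again, that attention is at most $2\ell(P)\le2\Lambda$.

*Step 5: arbitrary attention.* Cut a finite schedule whenever the attention since the previous cut exceeds $1/20$. There are at most $20\Lambda+1$ pieces. Keep the last step of each piece, and apply Step 4 to the rest of it. This proves the finite case with $C_n=20(N_2+2n^2)$.

For an infinite schedule, sparsify each truncation. The ordered list of supports of the non-identity matrices takes finitely many values. Pass to a subsequence on which this list is constant and the matrices converge. Placing their limits at the times used by any one member of the subsequence gives the required sub-schedule. ∎

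## IV. A CONVERSE RESULT FOR SYMMETRIC WEIGHTS

Theorem 1 reweights the two directions of a link independently. This freedom is necessary.

**Lemma 8.** *There are symmetric schedules on three agents, all with attention at most $2/5$, for which symmetric sub-schedules with the same product and attention at most $4/5$ need arbitrarily many messages.*

*Proof:* Put $\Delta_i=(e_i-e_{i+1})(e_i-e_{i+1})^T$ for $i=1,2$, and let $t=1/10$. Alternate $e^{-t\Delta_1/K}$ and $e^{-t\Delta_2/K}$, using each $K$ times. The attention is at most $4t$, and the product tends to $e^{-t(\Delta_1+\Delta_2)}$.

Suppose that boundedly many symmetric steps suffice. By compactness, this limit is then a finite product of matrices $e^{-\tau_k\Delta_{i_k}}$ with $\tau_k>0$. Comparing determinants gives $\sum_k\tau_k=2t$.

Apply this product to $x=(1,0,-1)^T$, and follow $a=x_1-x_2$ and $b=x_2-x_3$. Along $\dot x=-\Delta_1x$ we have $\dot a=-2a$ and $\dot b=a$. Both stay positive, and $\Psi=\log\big(ab(a+b)^4\big)$ satisfies

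$$\dot\Psi+3=\frac{(a-b)^2}{b(a+b)}.$$

The right side is positive except at one instant at most. The flow of $\Delta_2$ is symmetric in $a$ and $b$. So the total change of $\Psi$ exceeds $-6t$. But $(\Delta_1+\Delta_2)x=x$ for our initial vector, so the change is exactly $-6t$. ∎

In particular, for $T_k=(1-\lambda_k)I+\lambda_kA_k$, Theorem 1 cannot be obtained by changing only the scalars $\lambda_k$.

## V. SPARSIFICATION WITH ARBITRARY WEIGHTS

This section gives two bounds that do not involve $\Lambda$. Both use the following observation. A run of stochastic matrices with entries in $\{0,1\}$ has a subsequence with the same product and fewer than $n^n$ terms. Indeed, the partial products of a shortest such subsequence are distinct.

**Corollary 9.** *A finite schedule with nonsingular product $P$ has a sub-schedule with the same product and at most $C_n'(1+\log(1/|\det P|))$ messages, where $C_n'$ depends only on $n$.*

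*Proof:* Put $\delta_k=\log(1/|\det T_k|)$. We claim that some permutation matrix $R_k$, with support inside that of $T_k$, has $\ell(R_k^{-1}T_k)\le5n\delta_k$. If $\delta_k>1/5$, any nonzero term of the determinant provides one.

Otherwise, let $\rho_i$ be the largest entry of row $i$. Hadamard's inequality gives $\prod_i\rho_i\ge e^{-2\delta_k}$, so $\sum_i(1-\rho_i)\le2\delta_k$. If two of these entries shared a column, subtracting their rows would give $e^{-\delta_k}\le4\delta_k$, which is false. So they define $R_k$.

Apply Theorem 1 to the matrices $R_{k:1}^{-1}T_kR_{k-1:1}$, whose diagonals are positive, and undo the relabeling. All but $C_n(1+5n\sum_k\delta_k)$ steps are now permutations. Shorten each run of permutations as above. ∎

For scalar opinions, or two hypotheses with given initial beliefs and no further signals, the bound depends only on $n$.

**Theorem 10.** *For every finite schedule and every $x\in\mathbb R^n$, there is a sub-schedule $\{T_k'\}$, depending on $x$, with $T'_{K:1}x=T_{K:1}x$ and at most $4^n(n^{n+1}+n^2)$ messages.*

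*Proof:* Consider a layered system with prescribed values in layer $0$. Each later layer has at most $w$ *free* nodes, whose values are convex combinations of values in the preceding layer. It may also have *fixed* nodes with prescribed values. The output is an affine function of the last layer, with values in $\mathbb R^r$. A free node is *mixed* if it has at least two positive weights, and a layer is mixed if it contains such a node.

We claim that the output can be preserved, without enlarging supports, using at most $f(w,r)=\binom{w+r}{w}-1$ mixed layers. This is clear if $w=0$ or $r=0$. We use induction on $w+r$.

Among all such reweightings, make the first mixed layer $s$ as late as possible; we are done if none is needed. Subject to this, minimize the number of positive weights. The valid reweightings within the resulting support form a compact set, and they all have exactly that support. Among them, minimize one chosen positive weight of a mixed node in layer $s$.

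By the implicit function theorem, the derivative of the output with respect to the weights after layer $s$ is not onto. Let $\pi\ne0$ annihilate its range. Let $p_i(k)$ be the coefficient of the value of free node $i$ of layer $k$ in $\pi^T(\text{output})$. The inputs of a mixed node do not all have the same value, since the support is minimal. Hence $p_i(k)=0$ at every mixed node with $k>s$.

Let $t\ge s$ be the first layer with $p(t)\ne0$, and put $t=K+1$ if there is none. Before the last layer, a node with a nonzero coefficient is an input of another such node. So if $t\le K$, a chain of nodes runs from layer $t$ to the end, each copying its predecessor.

If $t>s$, the output has rank at most $r-1$ as a function of the free values in layer $t-1$. By induction, reweight the layers before $t$ so that at most $f(w,r-1)$ are mixed. If $t=s$, none of them is mixed already. Next, if $t\le K$, regard layer $t$ as the initial layer and the nodes of the chain as fixed. Reweight the later layers so that at most $f(w-1,r)$ are mixed. The total is at most $f(w,r-1)+1+f(w-1,r)=f(w,r)$.

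Taking $w=r=n$ leaves fewer than $4^n$ mixed steps. Shortening the runs of $0$–$1$ matrices between them gives the bound. ∎

## VI. ATTAINABLE LIMITS AND THE EMBEDDING PROBLEM

Let $E_{ij}(\lambda)=I+\lambda e_i(e_j-e_i)^T$ be the matrix of a single message. When one link is active at a time, Theorem 1 reduces the question in [5] about the distance from rank one to a finite problem.

**Corollary 11.** *Fix an infinite sequence of links $(i_k,j_k)$ and $\delta\in(0,1)$. Consider the infinite products of the matrices $E_{i_kj_k}(\lambda_k)$, over all $\lambda_k\in[0,1)$ with $\prod_k(1-\lambda_k)\ge\delta$. They form a compact semialgebraic set, and each is attained with at most $C_n(1+\log(1/\delta))$ nonzero weights.*

*Proof:* The attention is at most $\log(1/\delta)$. Theorem 1 preserves $\prod_k(1-\lambda_k)$, because this is the determinant of the product. Only finitely many words of links have the stated length, and each contributes a polynomial image of a compact semialgebraic set. ∎

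Thus the least possible distance from rank one is attained in finite time. It is the smallest value of finitely many polynomial optimization problems.

Now fix a directed graph $\mathcal G$. Call $P$ *embeddable on $\mathcal G$* if $P=\Phi(1)$, where $\dot\Phi=\Phi Q(t)$ and $\Phi(0)=I$. Here $Q$ is integrable, has zero row sums, and has nonnegative off-diagonal entries supported on the links of $\mathcal G$. The complete graph gives the problem of [8].

**Corollary 12.** *A matrix $P$ is embeddable on $\mathcal G$ if and only if $\det P>0$ and $P$ is a product of at most $C_n(1+\log(1/\det P))$ matrices $E_{ij}(\lambda)$ on links of $\mathcal G$, with $0\le\lambda<1$. For rational $P$, this is decidable.*

*Proof:* Each such factor is the exponential of an admissible generator, so the condition is sufficient.

Conversely, partition $[0,1]$ finely, and let $Q_k$ be the integral of $Q$ over the $k$-th cell. The transition matrix of that cell is $\prod_{i\ne j}E_{ij}([Q_k]_{ij})+O(|Q_k|^2)$. Hence $P$ is a limit of products of single messages on $\mathcal G$, each with attention $-\int_0^1\operatorname{tr}Q=\log(1/\det P)$. Apply Theorem 1 and pass to a convergent subsequence. No limiting weight equals one, since $\det P>0$.

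As $C_n$ is computable, the criterion is a finite Boolean combination of polynomial conditions on finitely many real variables. Its solvability is decidable by Tarski's theorem [16]. ∎

## VII. CONCLUSIONS AND FUTURE WORK

Averaging with finite total attention over any sequence of directed graphs has the same product as a bounded number of its own messages, suitably reweighted. This can fail when the weights must be symmetric. For one vector of scalar opinions, no restriction on attention is needed.

Three problems are left open. First, we do not know whether Theorem 1 holds with a bound independent of $\Lambda$. Theorem 10 and the three-state result [10] suggest that it may. Second, our $C_n$ comes from Ramsey's theorem, and the proof gives no efficient or distributed way to find the new weights. Third, the bound in Corollary 2 grows with the number of signal arrivals. It would be useful to know whether $O(1+\Lambda)$ messages can reproduce the expected log-beliefs when signals arrive at every step.

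## REFERENCES

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econom. Behav.*, vol. 76, 2012.

[3] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, vol. 86, 2018.

[4] P. M. DeMarzo, D. Vayanos, and J. Zwiebel, "Persuasion bias, social influence, and unidimensional opinions," *Quart. J. Econ.*, vol. 118, 2003.

[5] C. A. Uribe and A. Jadbabaie, "On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs," arXiv:1812.09819, 2018.

[6] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," arXiv:2610.13611, 2026.

[7] G. S. Goodman, "An intrinsic time for non-stationary finite Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 16, 1970.

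[8] S. Johansen, "The Bang-Bang problem for stochastic matrices," *Z. Wahrsch. Verw. Gebiete*, vol. 26, 1973.

[9] S. Johansen and F. L. Ramsey, "A Bang-Bang representation for $3\times3$ embeddable stochastic matrices," *Z. Wahrsch. Verw. Gebiete*, vol. 47, 1979.

[10] L. Robert, "Bang–bang representation of $3\times3$ embeddable stochastic matrices," arXiv:2608.08242, 2026.

[11] I. Kulp, C. Ochanine, L. Richard, L. Robert, and S. Whitman, "Decreasing paths of polygons," arXiv:2402.12643, 2024.

[12] C. Loewner, "On totally positive matrices," *Math. Z.*, vol. 63, 1955.

[13] H. Frydman and B. Singer, "Total positivity and the embedding problem for Markov chains," *Math. Proc. Cambridge Philos. Soc.*, vol. 86, 1979.

[14] J. M. Hendrickx, G. Shi, and K. H. Johansson, "Finite-time consensus using stochastic matrices with positive diagonals," *IEEE Trans. Automat. Control*, vol. 60, 2015.

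[15] A. A. Agrachev and R. V. Gamkrelidze, "Symplectic geometry for optimal control," in *Nonlinear Controllability and Optimal Control*. Dekker, 1990.

[16] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.
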